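\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Pn}{\mathcal{P}_n}

\title{Residual Reward Collapse in Prompt-Aware Alignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reward model that is fully trained on rankings gives every prompt the same reward distribution. Prompt-aware optimization counters this \emph{reward collapse} by letting the utility function vary with the prompt. We ask how much of the collapse this can undo, and find that a large part survives every choice of utilities. For every concave utility and every number of completions, the optimal reward is a symmetric superadditive function of rank. If the utility may also depend on the difference in rank, these are exactly the attainable rewards. Three sharp bounds follow. No reward distribution is more concentrated than the uniform one, rank alone explains more than $3/4$ of the reward variance in any dataset, and the reward distributions of two prompts are within $2$-Wasserstein distance $1/\sqrt{12}$. Dropping concavity does not remove the obstruction: for every strictly increasing utility, at least a fraction $a/6$ of the rewards lie within distance $a$ of each end of the scale.
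\end{abstract}

\section{Introduction}

Reward models for large language models are commonly fitted to human rankings of several completions of a prompt \cite{ouyang}. Song, Cai, Lee and Su \cite{song} observed that a model able to interpolate such data assigns the same list of rewards to all prompts. This list solves a small optimization program determined by the utility function $U$ in the training objective. Their remedy is to choose $U$ according to the prompt, with $U(z)=z$ for closed-ended prompts and $U(z)=-1/z$ for open-ended ones. They describe this as giving ``full control'' of the reward distribution, and they suggest searching for a concave utility that matches a prescribed distribution.

This raises a prior question: \emph{how different can the rewards of two prompts be made?} The utility ranges over an infinite-dimensional family, so one might expect any symmetric reward distribution to be within reach. We show that all utilities produce rewards with a common shape, a phenomenon we call \emph{residual collapse}.

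The closest results concern the limit of infinitely many completions, where the program becomes energy minimization on an interval with kernel $-U$. For convex kernels this problem goes back to H\'ajek \cite{hajek}, and Gatheral, Schied and Slynko \cite{gss} proved that the minimizer among signed measures of unit mass is unique and nonnegative. Schied and Strehle \cite{ss}, following Alfonsi and Schied \cite{as}, showed that it has a U-shaped density in the interior when the kernel is completely monotone. They also showed that the U-shape can fail for convex kernels. Our results need no complete monotonicity, hold for every finite number of completions, and in one case need no convexity at all.

Our first contribution is a description of the attainable rewards. For every concave utility, no block of consecutively ranked completions has more tightly packed rewards than the top or bottom block of the same size. Together with symmetry, these inequalities define a polytope, and utilities with rank-dependent margins attain every point of it (Theorem~\ref{thm:polytope}).

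Our second contribution is to measure the collapse that remains (Theorems~\ref{thm:convex}--\ref{thm:diameter}). In particular, the two utilities proposed in \cite{song} turn out to be asymptotically as far apart as any two concave utilities can be. We then prove that the ends of the scale are populated under \emph{every} strictly increasing utility (Theorem~\ref{thm:general}). Finally, we identify the limiting distributions of Lipschitz concave utilities, including the log-sigmoid, through clipped random walks (Theorem~\ref{thm:walk}).

\section{What Is Residual Collapse}

\subsection{Reward modeling}

A prompt has $n\ge2$ ranked completions. Put $N=n-1$, and let $r_i\in[0,1]$ be the reward of the completion that is preferred to exactly $i$ others. This reverses the indexing of \cite{song}. A \emph{utility} is a strictly increasing function $U:[0,1]\to[-\infty,\infty)$, so only $U(0)$ can be infinite. In the interpolating regime of \cite{song}, the rewards of a training prompt with utility $U$ solve
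\begin{equation}\label{eq:single}
\max_{0\le r_0\le\cdots\le r_N\le1}\ \sum_{i<j}U(r_j-r_i).
\end{equation}
We also consider the more flexible program
\begin{equation}\label{eq:gap}
\max_{0\le r_0\le\cdots\le r_N\le1}\ \sum_{i<j}U_{j-i}(r_j-r_i),
\end{equation}
with utilities $U_1,\dots,U_N$. It allows a margin that grows with the difference in rank, in the spirit of the preference margins of \cite{llama}. We write $S(\mathbf r)$ for either objective. The \emph{reward distribution} of $\mathbf r$ is $\frac1n\sum_i\delta_{r_i}$.

Since $S$ is finite at the equally spaced vector, it is finite at every maximizer. Strict monotonicity then forces $r_0=0$ and $r_N=1$.

Concave utilities are always assumed continuous as maps into $[-\infty,\infty)$, so that a maximizer exists. The reflection $r_i\mapsto1-r_{N-i}$ preserves $S$. Hence, for concave utilities, averaging a maximizer with its reflection gives a maximizer with $r_i+r_{N-i}=1$. We call any such symmetric maximizer a \emph{collapsed reward vector}. For strictly concave utilities the maximizer is unique, so this convention only breaks ties.

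\subsection{Residual collapse}

Define the polytope
\[
\Pn=\bigl\{\mathbf r\in[0,1]^n:\ r_i+r_{N-i}=1\text{ for all }i,\quad r_i+r_j\le r_{i+j}\text{ whenever }i+j\le N\bigr\}.
\]
Its elements satisfy $0=r_0\le\cdots\le r_N=1$.

\begin{theorem}[Residual collapse]\label{thm:polytope}
Let $n\ge2$.
\begin{enumerate}
\item[(a)] For any concave utilities, every collapsed reward vector of \eqref{eq:gap}, and in particular of \eqref{eq:single}, belongs to $\Pn$.
\item[(b)] Every point of $\Pn$ is the unique maximizer of \eqref{eq:gap} for some strictly concave utilities.
\end{enumerate}
\end{theorem}

Part (a) says that
\[
r_{i+k}-r_i\ \ge\ r_k-r_0\ =\ r_N-r_{N-k}.
\]
Thus no two completions are separated less than the two best. Also, no interval of length $t$ holds more rewards than $[0,t]$ or $[1-t,1]$. This last property passes to weak limits. It is a form of the U-shape that remains valid for all convex kernels.

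\begin{remark}
The inequalities defining $\Pn$ are familiar in integer programming. Symmetric superadditive functions are the maximal \emph{dual-feasible functions} of bin packing \cite{lueker,alves,kw}. The case $k=1$ above is close to the extremal-gap argument of Georgakopoulos and Kolountzakis \cite{gk} for repelling particles on the line and the circle.
\end{remark}

\section{Limits of prompt-aware optimization}

The next three theorems concern $\Pn$, so they apply to every prompt-aware scheme built from concave utilities. Each is already sharp within the original program \eqref{eq:single}.

\begin{theorem}\label{thm:convex}
For every $\mathbf r\in\Pn$ and every continuous convex $\phi:[0,1]\to\mathbb R$,
\[
\frac1n\sum_{i=0}^N\phi(r_i)\ \ge\ \frac1n\sum_{i=0}^N\phi(i/N)\ \ge\ \int_0^1\phi(t)\,dt.
\]
In particular, the reward variance is at least $\frac{n+1}{12(n-1)}>\frac1{12}$. Equality in the first inequality is approached by $U(z)=-z^{-\gamma}$ as $\gamma\to\infty$.
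\end{theorem}

So no concave utility can express that most completions of a prompt are of similar, middling quality. The next result says that most of the variation in reward can be predicted without reading the prompt.

\begin{theorem}\label{thm:rank}
Assign to each prompt $x$ in a dataset a vector $\mathbf r(x)\in\Pn$. Draw $x$ from any distribution on the dataset, draw an independent uniform rank $I\in\{0,\dots,N\}$, and let $R=r_I(x)$. Then
\[
\operatorname{Corr}(R,I)^2\ \ge\ \frac34\cdot\frac{n^2}{n^2-1}.
\]
Equality holds if $n$ is even and every prompt uses $U(z)=z$.
\end{theorem}

We can now answer the question of the introduction. Write $W_2$ for the $2$-Wasserstein distance.

\begin{theorem}\label{thm:diameter}
Let $\mu$ and $\tilde\mu$ be the reward distributions of $\mathbf r\in\Pn$ and $\tilde{\mathbf r}\in\mathcal P_{\tilde n}$. Then
\[
W_2(\mu,\tilde\mu)^2\le\frac1{12}.
\]
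For $n=\tilde n$ this reads $\frac1n\sum_i(r_i-\tilde r_i)^2\le\frac1{12}$. The utilities $z$ and $-1/z$ attain the bound in the limit $n\to\infty$.
\end{theorem}

\subsection{Utilities that are not concave}

Without concavity, maximizers of \eqref{eq:single} need not be unique, symmetric or superadditive. For $n=3$ and $U(z)=z^2$ they are $(0,0,1)$ and $(0,1,1)$. One might hope that a utility with well-placed steep and nearly flat pieces could gather most rewards in the middle of the scale. The following theorem limits this uniformly in $U$ and $n$, and it does not even assume continuity.

\begin{theorem}\label{thm:general}
Let $U$ be any utility and let $\mathbf r$ be any maximizer of \eqref{eq:single}. For every $a\in(0,1]$, each of the intervals $[0,a]$ and $[1-a,1]$ contains at least $na/6$ of the rewards. In particular, the reward variance is at least $1/72$.
\end{theorem}

The example above shows that $1/6$ cannot be replaced by a constant larger than $1/3$.

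\subsection{Asymptotics}

For a single Lipschitz concave utility, the possible limits as $n\to\infty$ have an exact description. Up to an increasing affine change of $U$, these utilities are precisely the functions
\begin{equation}\label{eq:xi}
U(z)=\E\min(|\xi|,z),
\end{equation}
where $\xi$ is a symmetric random variable with $\P(|\xi|>z)>0$ for all $z<1$. Indeed, given $U$, take $\P(|\xi|>z)=U'(z)/U'(0)$ on $[0,1)$, where $U'$ is the right derivative.

\begin{theorem}\label{thm:walk}
Let $U$ be given by \eqref{eq:xi}, and let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. The clipped random walk
\[
X_{k+1}=\min\{1,\max\{0,X_k+\xi_{k+1}\}\}
\]
has a unique stationary law, and the reward distribution of \eqref{eq:single} converges weakly to it.
\end{theorem}

For $U(z)=\log\operatorname{sigmoid}(z/\sigma)$ we have $U'(z)/U'(0)=2/(1+e^{z/\sigma})$. The standard objective therefore collapses to the stationary law of a clipped walk with \emph{logistic} steps of scale $\sigma$.

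\begin{remark}
Theorem~\ref{thm:walk} is a probabilistic reading of the classical constant-potential criterion, which is also used in \cite{gss,song}. For power kernels, related links with stable processes go back to \cite{bgr,widom}.
\end{remark}

\section{Proofs}

We prove the theorems in the order stated. Two lemmas about $\Pn$ are proved in Appendix~\ref{app}.

\subsection{Proof of Theorem \ref{thm:polytope}}

For (a), we compare the maximizer with a shifted copy of itself by taking their pointwise minimum and maximum. This device is borrowed from Aubry--Mather theory \cite{aubry}.

\begin{proof}[Proof of (a)]
Fix $1\le k\le N$. Put $M=N-k$ and $s_i=r_{i+k}-r_k$ for $0\le i\le M$. We must show that $s_i\ge r_i$. Note that $s_0=r_0=0$ and, by symmetry, $s_M=1-r_k=r_M$. Define
\[
a_i=\begin{cases}\min(r_i,s_i),&i\le M,\\ r_i,&i>M,\end{cases}
\qquad
b_i=\begin{cases}r_i,&i<k,\\ r_k+\max(r_{i-k},s_{i-k}),&i\ge k.\end{cases}
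\]
Both vectors are nondecreasing and run from $0$ to $1$, so they are feasible. Also $\mathbf a\le\mathbf r\le\mathbf b$ coordinatewise.

Let $0\le i<j\le M$. The numbers $a_j-a_i$ and $b_{j+k}-b_{i+k}$ lie between $r_j-r_i$ and $s_j-s_i=r_{j+k}-r_{i+k}$, and they have the same sum as these two. By concavity,
\[
U_{j-i}(a_j-a_i)+U_{j-i}(b_{j+k}-b_{i+k})\ \ge\ U_{j-i}(r_j-r_i)+U_{j-i}(r_{j+k}-r_{i+k}).
\]
The remaining pairs $i<j$ in $S(\mathbf a)$ have $j>M$, and hence $a_j-a_i\ge r_j-r_i$. The remaining pairs in $S(\mathbf b)$ have $i<k$, and hence $b_j-b_i\ge r_j-r_i$. Summing over all pairs gives $S(\mathbf a)+S(\mathbf b)\ge2S(\mathbf r)$.

If $s_i<r_i$ for some $i$, then the pair $(i,N)$ in $S(\mathbf a)$ makes this inequality strict. That contradicts the optimality of $\mathbf r$.
\end{proof}

\begin{proof}[Proof of (b)]
Given $\mathbf p\in\Pn$, take the strictly concave utilities
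\[
U_k(z)=\log(1+z)-n^2\max(p_k-z,0).
\]
Since $p_j-p_i\ge p_{j-i}$, the vector $\mathbf p$ incurs no penalty from the second term. Let $\mathbf r$ be feasible with $d=\max_i|r_i-p_i|>0$. If $r_i=p_i-d$ for some $i$, then $i>0$ and $r_i-r_0\le p_i-d$. If $r_i=p_i+d$ for some $i$, then $i<N$ and $r_N-r_i\le p_{N-i}-d$. In either case $\mathbf r$ incurs a penalty of at least $n^2d$. The logarithmic terms gain at most $\binom n2\cdot2d<n^2d$. Hence $S(\mathbf r)<S(\mathbf p)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:convex}}

The first step is a discrete form of the fact that superadditive functions are star-shaped on average \cite{bo}.

\begin{proof}
Let $A_k=r_0+\dots+r_k$. Summing $r_i+r_{k-i}\le r_k$ over $0\le i\le k$ gives $2A_k\le(k+1)r_k$, and so $A_{k-1}\le\frac{k-1}{k+1}A_k$. Thus $A_k/(k(k+1))$ is nondecreasing for $1\le k\le N$. Since $A_N=(N+1)/2$,
\[
A_k\le\frac{k(k+1)}{2N}=\sum_{i=0}^k\frac iN,
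\]
with equality at $k=N$. Hence $\mathbf r$ majorizes $(i/N)_{i}$, and Karamata's inequality gives the first claim.

For the second, let $V$ be uniform on $[0,1]$ and, given $V$, let $B$ be $\mathrm{Binomial}(N,V)$. Then $B$ is uniform on $\{0,\dots,N\}$ and $\E[B/N\mid V]=V$, so Jensen's inequality applies. The variance bound is the case $\phi(t)=(t-\frac12)^2$.

Finally, let $g$ be the smallest gap of the maximizer for $U(z)=-z^{-\gamma}$. Comparison with the equally spaced vector gives $g^{-\gamma}\le\binom n2N^\gamma$. The $N$ gaps sum to one, so all of them tend to $1/N$ as $\gamma\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rank}}

Put $e_i=i/N-\frac12$. The following lemma places $\Pn$ inside a Euclidean ball.

\begin{lemma}\label{lem:ball}
If $\mathbf r\in\Pn$ and $d_i=r_i-i/N$, then $\sum_id_i^2\le2\sum_ie_id_i$. Equality holds if all $r_i\in\{0,1\}$.
\end{lemma}

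\begin{proof}[Proof of Theorem \ref{thm:rank}]
Let $v=\operatorname{Var}(R)$, $C=\operatorname{Cov}(R,e_I)$ and $\tau^2=\operatorname{Var}(e_I)=\frac{n+1}{12(n-1)}$. Every prompt has mean reward $\frac12$, and $d_i=(r_i-\frac12)-e_i$. Averaging Lemma~\ref{lem:ball} over prompts therefore gives $v-2C+\tau^2\le2C-2\tau^2$. Consequently,
\[
\operatorname{Corr}(R,I)=\frac{C}{\tau\sqrt v}\ge\frac{v+3\tau^2}{4\tau\sqrt v}.
\]
The right side decreases in $v$ on $(0,3\tau^2]$, and $0<v\le\frac14<3\tau^2$. At $v=\frac14$ its square is $\frac{3n^2}{4(n^2-1)}$.

For $U(z)=z$ we have $S(\mathbf r)=\sum_i(2i-N)r_i$. So $r_i=0$ for $i<N/2$ and $r_i=1$ for $i>N/2$. When $n$ is even, every step above is then an equality.
\end{proof}

\subsection{Proof of Theorem \ref{thm:diameter}}

For $\mathbf r\in\Pn$, let $Q(u)=r_{\lfloor nu\rfloor}$, $u\in[0,1)$, be the quantile function. It is nondecreasing, is at most $\frac12$ on $[0,\frac12)$, and satisfies $Q(u)+Q(1-u)=1$ almost everywhere. Since $\lfloor nu\rfloor+\lfloor nv\rfloor\le\lfloor n(u+v)\rfloor$, we also have $Q(u)+Q(v)\le Q(u+v)$ for $u+v<1$.

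\begin{lemma}\label{lem:half}
$\int_0^{1/2}Q(u)^2\,du\le\frac1{24}$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:diameter}]
Let $Q$ and $\tilde Q$ be the two quantile functions. By symmetry, $W_2(\mu,\tilde\mu)^2=2\int_0^{1/2}(Q-\tilde Q)^2$. Put $c=Q(\frac13)$ and $\tilde c=\tilde Q(\frac13)$, and assume without loss of generality that $\tilde c\le c$.

For $0\le u\le\frac16$, the point $(Q(u),Q(\frac13-u))$ lies in the triangle $\{(p,q):0\le p\le q,\ p+q\le c\}$. So does $(\tilde Q(u),\tilde Q(\frac13-u))$, which moreover has norm at most $\tilde c$. The triangle has vertices $(0,0)$, $(0,c)$ and $(\frac c2,\frac c2)$, so its diameter is $c$. Integrating over $u$ gives
\begin{equation}\label{eq:third}
\int_0^{1/3}(Q-\tilde Q)^2\le\frac{c^2}6,\qquad\int_0^{1/3}\tilde Q^2\le\frac{\tilde c^2}6.
\end{equation}
On $J=[\frac13,\frac12)$ we have $c\le Q\le\frac12$ and $\tilde c\le\tilde Q\le\frac12$. There are two cases.

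\emph{Case 1: $2Q-\tilde Q\ge\tilde c$ throughout $J$.} Then $(Q-\tilde Q)^2=Q^2-\tilde Q(2Q-\tilde Q)\le Q^2-\tilde c^2$ on $J$. On $[0,\frac13)$ we use $(Q-\tilde Q)^2\le Q^2+\tilde Q^2$. By \eqref{eq:third} and Lemma~\ref{lem:half},
\[
\int_0^{1/2}(Q-\tilde Q)^2\le\int_0^{1/2}Q^2+\frac{\tilde c^2}6-\frac{\tilde c^2}6\le\frac1{24}.
\]

\emph{Case 2: $2Q(w)-\tilde Q(w)<\tilde c$ for some $w\in J$.} We claim that $|Q-\tilde Q|\le\frac12-c$ on $J$. The bound on $\tilde Q-Q$ is immediate. For $u\in J$ with $u\le w$,
\[
Q(u)-\tilde Q(u)\le Q(w)-\tilde c<\tilde Q(w)-Q(w)\le\tfrac12-c.
\]
For $u\in J$ with $u\ge w$, we have $\tilde Q(u)\ge\tilde Q(w)>2c-\tilde c\ge c$, which gives the same bound. This proves the claim. With \eqref{eq:third} and $0\le c\le\frac12$, we obtain
\[
\int_0^{1/2}(Q-\tilde Q)^2\le\frac{c^2+(\frac12-c)^2}6\le\frac1{24}.
\]

It remains to check sharpness. For $U(z)=z$, the reward distribution tends to $\frac12(\delta_0+\delta_1)$. For $U(z)=-1/z$, the rewards minimize $\sum_{i<j}|r_i-r_j|^{-1}$ on $[0,1]$, and the empirical distribution of such minimizers tends weakly to the uniform law \cite{mmrs}; see also \cite[Theorem 3]{song}. The squared distance between these limits is $2\int_0^{1/2}u^2\,du=\frac1{12}$.
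\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

If $[0,a]$ is underpopulated, we find a single reward that can be moved into it so that its sorted list of distances to the other rewards increases. Such a move improves the objective for all utilities at once.

\begin{proof}
By reflection it suffices to treat $[0,a]$. Let $H(t)=\#\{i:r_i\le t\}$ and $H^-(t)=\#\{i:r_i<t\}$. Put $m=H(a)$, which is at least $1$ because $r_0=0$. Suppose that $m<na/6$.

Choose $s\in[a,1]$ maximizing $H(s)/s$, and call the maximum $\theta$. Then $\theta\ge n$, so $\theta a>6m$ and $K:=H(s)=\theta s>6m$. By the choice of $\theta$,
\begin{equation}\label{eq:slope}
H(t)\le\theta t\quad\text{and}\quad H^-(t)<\theta t\qquad\text{for }a<t\le1.
\end{equation}
The second inequality holds because $H^-(t)=H(t')$ for some $t'\in(a,t)$.

List the rewards in $[0,s]$ as $z_1\le\dots\le z_K$, and set
\[
h=3m/\theta<a/2,\qquad w=z_{K-m},\qquad L=\{K-3m,\dots,K-m\}.
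\]
If $j\ge K-3m$, then $j>m$ and so $z_j>a$. Hence \eqref{eq:slope} gives $z_j\ge j/\theta$, and therefore
\begin{equation}\label{eq:cluster}
s-h\le z_j\le s\qquad\text{for }K-3m\le j\le K.
\end{equation}
For $l\in L$, let $y_l=w-z_l\in[0,h]$. This is the candidate destination of $z_l$.

\emph{Step 1: choosing the reward to move.} There is $k\in L$ such that
\begin{equation}\label{eq:good}
\#\{j\le m:|z_j-y_k|\le t\}<\#\{l\in L:|y_l-y_k|\le t\}\qquad\text{for all }t\ge0.
\end{equation}
We use the covering argument behind the one-dimensional maximal inequality. If no such $k$ exists, each $y_k$ lies in a closed interval containing at least as many of $z_1,\dots,z_m$ as of the $y_l$, counted with multiplicity. Take a minimal subfamily of these intervals covering all the $y_l$. No point of the line lies in three of them, since among three intervals with a common point one is contained in the union of the others. Summing over the subfamily gives $2m+1=|L|\le2m$, a contradiction.

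\emph{Step 2: comparing distances.} Write $y=y_k$ and $z=z_k$. Then $y+z=w$ and $y\le h<s-h\le z$. Define
\[
A(t)=\#\{j\le K,\ j\ne k:|z_j-y|\le t\},\qquad B(t)=\#\{j\le K,\ j\ne k:|z_j-z|\le t\}.
\]
We claim that $A(t)\le B(t)$ for every $t\ge0$. Put $u=y+t$.

If $u\le a$, then $A(t)$ counts only indices $j\le m$. Since $|y_l-y_k|=|z_l-z_k|$, the right side of \eqref{eq:good} is at most $B(t)+1$. The claim follows because \eqref{eq:good} is strict.

If $u>a$, then $t>a-h>h\ge s-z$. So the only indices $j\neq k$ missed by $B(t)$ are those with $z_j<z-t=w-u$, and
\[
B(t)=K-1-H^-(w-u).
\]
For $u\ge w$ this equals $K-1$, and the claim is trivial. For $u<w$ we use $A(t)\le H(u)$, so it suffices to show that $H(u)+H^-(w-u)<K$.
\begin{itemize}
\item If $w-u\le a$, then $H^-(w-u)\le m$. Also $H(u)<K-m$, because $u<z_{K-m}$.
\item If $w-u>a$, then \eqref{eq:slope} gives $H(u)+H^-(w-u)<\theta w\le K$.
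\end{itemize}
This proves the claim.

\emph{Step 3: improving the objective.} By Step 2, the sorted distances from $y$ to the points $z_j$, $j\ne k$, are termwise at least the sorted distances from $z$. The two lists differ: $A(h)\le m$ because $y+h<a$, whereas $B(h)\ge3m$ by \eqref{eq:cluster}. Every reward above $s$ is also farther from $y$ than from $z$. Replacing $z$ by $y$ and re-sorting therefore strictly increases the finite quantity $S(\mathbf r)=\sum_{i<j}U(|r_i-r_j|)$. This contradicts optimality.

Finally, let $R$ follow the reward distribution and let $c=\E R$. Then
\[
\operatorname{Var}(R)=\int_0^c2(c-t)\P(R\le t)\,dt+\int_c^12(t-c)\P(R\ge t)\,dt\ge\frac{c^3+(1-c)^3}{18}\ge\frac1{72}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:walk}}

\begin{proof}
The walk is a Feller chain on a compact space, so it has a stationary law $\mu$. Let $X\sim\mu$ be independent of $\xi$, and put $W(y)=\E\,U(|y-X|)$. The Lipschitz function $z\mapsto U(|z|)$ has derivative $2(\mathbf 1\{z\ge0\}-\P(\xi\le z))$ almost everywhere. By Fubini's theorem and stationarity, for almost every $y\in(0,1)$,
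\[
W'(y)=2\bigl(\P(X\le y)-\P(X+\xi\le y)\bigr)=0.
\]
Thus $W$ is constant on $[0,1]$.

For a finite signed measure $\eta$ on $[0,1]$, let $\mathcal E(\eta)=\iint U(|y-y'|)\,\eta(dy)\,\eta(dy')$. We have
\[
\min(t,|y-y'|)=t-\int_{\mathbb R}\mathbf 1\{y,y'\in(v,v+t]\}\,dv.
\]
Hence, if $\eta$ has total mass zero,
\[
\mathcal E(\eta)=-\E\int_{\mathbb R}\eta\bigl((v,v+|\xi|]\bigr)^2\,dv\le0.
\]
If equality holds, the right-continuous function $v\mapsto\eta((-\infty,v])$ has a period $t>0$. It vanishes for $v<0$, so $\eta=0$.

Since $W$ is constant, every probability measure $\nu\ne\mu$ on $[0,1]$ satisfies
\[
\mathcal E(\nu)=\mathcal E(\mu)+\mathcal E(\nu-\mu)<\mathcal E(\mu).
\]
So $\mu$ is the unique maximizer of $\mathcal E$, and in particular the stationary law is unique.

Let $\mu_n$ be the reward distribution of a maximizer $\mathbf r$. Comparing $\mathbf r$ with $n$ sorted independent samples from $\mu$ gives $\mathcal E(\mu_n)=2S(\mathbf r)/n^2\ge\frac{n-1}n\mathcal E(\mu)$. As $\mathcal E$ is weakly continuous, every limit point of $(\mu_n)$ equals $\mu$.
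\end{proof}

\section{Examples}

\paragraph{Five and eight completions.} These are the sizes used in the experiments of \cite{song}. For $n=5$,
\[
\mathcal P_5=\{(0,t,\tfrac12,1-t,1):0\le t\le\tfrac14\}.
\]
The whole freedom in choosing concave utilities thus moves two rewards by at most $\frac14$ and leaves the other three fixed. For $n=8$, the polytope consists of the vectors $(0,a,b,c,1-c,1-b,1-a,1)$ with
\[
a\ge0,\qquad2a\le b,\qquad a+b\le c,\qquad a+2c\le1,\qquad2b+c\le1.
\]

\paragraph{Hard closed-ended prompts.} Suppose that fewer than a sixth of the completions are correct, and that we want reward $1$ for these and $0$ for the others. Letting $a\uparrow1$ in Theorem~\ref{thm:general} shows that no utility in \eqref{eq:single}, concave or not, achieves this.

\paragraph{Margins add some freedom.} When $4$ divides $n$, the uniform law on $\{0,\frac14,\frac34,1\}$ is the reward distribution of a point of $\Pn$, so \eqref{eq:gap} attains it. It is not the limit for any single Lipschitz concave utility. Indeed, suppose it were stationary for the walk in Theorem~\ref{thm:walk}. Starting from $0$, a step in $(0,1)$ must equal $\frac14$ or $\frac34$. The step $\frac14$ is excluded because it leads from $\frac14$ to $\frac12$. The flow into the state $\frac34$ is then $\frac14\P(\xi=\frac34)$, which is smaller than the outflow $\frac14\P(\xi\ne0)$.

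\section{Discussion}

Choosing the utility by prompt weakens reward collapse within fixed limits. With concave utilities the rewards stay in the polytope $\Pn$, and for two prompt types the choice made in \cite{song} already gives asymptotically the largest separation. These conclusions concern training prompts in the interpolating regime. They do not apply to early stopping, to objectives that penalize large reward differences, or to feedback richer than a single ranking.

Three questions remain open. First, we have determined the attainable set for \eqref{eq:gap} and the limiting laws of \eqref{eq:single} for Lipschitz concave utilities, but not the exact subset of $\Pn$ that a single utility attains at finite $n$. Second, the best constant in Theorem~\ref{thm:general} lies between $1/6$ and $1/3$, and we do not know whether the variance bound $1/12$ holds without concavity. Third, one can ask for the largest between-prompt variance of the reward, averaged over ranks. With two prompt types, Theorem~\ref{thm:diameter} shows that its supremum is $1/48$. Three types do slightly better. The uniform laws on $\{0,1\}$, $\{0,\frac12,1\}$ and $[0,1]$ have squared distances $\frac1{12},\frac1{12},\frac1{36}$, and using them in proportions $5:3:3$ gives $1/44$. We conjecture that this is optimal.

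\appendix
\section{Deferred proofs}\label{app}

\subsection{Proof of Lemma \ref{lem:ball}}

We have $d_0=d_N=0$ and $d_{N-i}=-d_i$. So $d$ defines an odd function on $\mathbb Z_N$, and $\sum_id_i=0$. For $i,j\in\mathbb Z_N$, let $T(i,j)=d_{i+j}-d_i-d_j$. When $(i,j)$ is uniform on $\mathbb Z_N^2$, the residues $i$, $j$ and $i+j$ are uniform and pairwise independent. Hence
\[
\sum_{\mathbb Z_N^2}T^2=3N\sum_id_i^2.
\]
Let $\Delta$ be the set of integer pairs $i,j\ge0$ with $i+j\le N$. On $\Delta$,
\[
T(i,j)=-(d_i+d_j+d_{N-i-j})=r_{i+j}-r_i-r_j\in[0,1].
\]
Moreover, $T(-i,-j)=-T(i,j)$, and $T$ vanishes when $i$, $j$ or $i+j$ is divisible by $N$. Therefore
\[
\sum_{\mathbb Z_N^2}T^2=2\sum_\Delta T^2\le2\sum_\Delta T=-6\sum_{i=0}^N(N-i+1)d_i=6N\sum_ie_id_i.
\]
This proves the inequality. If all $r_i\in\{0,1\}$, then $T\in\{0,1\}$ on $\Delta$, and equality holds. \qed

\subsection{Proof of Lemma \ref{lem:half}}

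Let $F(t)=\frac1n\#\{i:r_i\le t\}$. We claim that
\[
F(t_1)+F(t_2)+F(t_3)\ge1\qquad\text{whenever }t_1,t_2,t_3\ge0\text{ and }t_1+t_2+t_3=1.
\]
Otherwise the integers $k_l=nF(t_l)$ have sum at most $N$ and satisfy $r_{k_l}>t_l$. Superadditivity would then give $1<r_{k_1}+r_{k_2}+r_{k_3}\le r_{k_1+k_2+k_3}\le1$.

Average the claim over the uniform distribution on the triangle $\{t_1+t_2+t_3=1,\ t_l\le\frac12\}$. Each coordinate has density $8t$ on $[0,\frac12]$, so $\int_0^{1/2}tF(t)\,dt\ge\frac1{24}$.

For $t<\frac12$, symmetry gives $F(t)\le\frac12$, and the set $\{u<\frac12:Q(u)>t\}$ has length $\frac12-F(t)$. Thus
\[
\int_0^{1/2}Q(u)^2\,du=\int_0^{1/2}2t\Bigl(\frac12-F(t)\Bigr)dt\le\frac18-\frac1{12}=\frac1{24}.
\]
This completes the proof. \qed

\end{document}
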